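# The Asymptotic Trade-off Between Distortion, Power and Confidence Level in Adaptive Statistical Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RadaBound procedure of De Stefani and Upfal answers adaptive queries with their empirical means and relies on a stopping rule to prevent overfitting. We determine how close to the empirical means any procedure that may halt can stay. Suppose that a procedure with $m$ samples releases an error above $\epsilon$ with probability at most $\delta$ against every adaptive analyst. Suppose also that it answers any $k$ queries fixed in advance with probability at least $4/5$, and never departs from an empirical mean by more than $\gamma$. Put $\lambda=\sqrt{\ln k/(2m)}$ and $\mu=\sqrt{\ln(1/\delta)/(2m)}$. For $k$ superpolynomial in $m$, $\epsilon=o(1/\ln m)$ and $\delta\le1/5$, we prove that

$$\epsilon\ \ge\ (1-o(1))\min_{0<g\le\gamma}\Big\{g+\frac{\lambda^2}{g}+\mu\sqrt{1+\frac{\lambda^2}{g^2}}\Big\}.$$

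An unbalanced sample split attains this bound. In this range, therefore, no stopping rule can certify exact empirical means, and we obtain the price of a repair with its leading constant.

## I. Introduction

An analyst who sees empirical means on a holdout sample can use them to build a query that overfits it. The usual defence is to perturb the answers. De Stefani and Upfal [1] proposed an attractive alternative, RadaBound. It leaves the answers untouched, tracks the Rademacher complexity of the queries, and halts when this becomes large. An analyst who does not adapt receives exponentially many answers, each equal to the number she would have computed herself.

The known attacks on empirical means do not rule out this approach, since a better stopping rule might recognize them. We ask what the best rule can achieve. If exact answers cannot be certified, how little can they be changed?

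**Our Results:** We call the largest allowed difference between an answer and the empirical mean the *distortion* $\gamma$. We find the optimal relation among distortion, accuracy $\epsilon$, confidence level $1-\delta$, and the number $k$ of non-adaptive queries that must be answered. The relation is asymptotic. The lower bound assumes $\ln k/\ln m\to\infty$, $\epsilon\ln m\to0$ and $\delta\le1/5$, and allows $\gamma$ and $\delta$ to be arbitrarily small. In this range it has two consequences.

- Every valid procedure satisfies
$$\epsilon\gamma\ \ge\ (1-o(1))\,\frac{\ln k+\sqrt{\ln k\,\ln(1/\delta)}}{2m}.\tag{1}$$
This is tight when $\epsilon$ is much larger than the non-adaptive error.
- When $\delta=1/k$, the power of RadaBound with many Rademacher vectors cannot be matched by a valid procedure, whatever its distortion.

The proof has three components. First, after many random queries, the response to a new random query hardly depends on what is still hidden about the sample. Second, small distortion forces the hidden part to be small. Third, the analyst draws a decoy distribution from the posterior and asks a query that separates it from the true distribution but looks random to the procedure.

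**Related Work:** Attacks on empirical means appear in [2], [4] and go back to the reconstruction attacks of Dinur and Nissim [5]. These attacks, the fingerprinting bounds [6], [7], Elder's Bayesian bounds [8] and the recent bounds for deterministic mechanisms [9] concern procedures that must answer the adaptive queries. Halting escapes them.

The closest work studies procedures that check answers against reserved data: EffectiveRounds and Thresholdout [2], [3], ValidationRound [10], and Guess and Check [11]. Our matching procedure is this known construction with optimized parameters, and our contribution is the lower bound. For non-adaptive users, the optimality argument in [10] is the classical bound $m=\Omega(\ln k/\epsilon^2)$, which places no constraint on distortion.

Several tools are borrowed. Resampling from the posterior was used for upper bounds in [12]. Lemma 4 adapts the "pinning" argument of [13], [14], and the block argument in Lemma 3 follows [15].

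**Paper organization:** Section II states the trade-off and proves that it is attained. Section III bounds what a procedure can hide. Section IV presents the attack. Section V compares the result with RadaBound.

## II. The Trade-off

**The process:** A procedure holds a sample $\bar x\sim\mathcal D^m$ from an unknown distribution on $\mathbb N$. Given a query $f:\mathbb N\to[0,1]$, it returns a real answer or halts for good, which we write as $\bot$. It may be randomized, keep state, read the whole description of $f$, and use unlimited computation.

**Definition 1.** A procedure

- is *$(\epsilon,\delta)$-valid* if, for every $\mathcal D$ and every adaptive analyst, the probability that it releases some answer $a$ with $|a-\mathrm E_{\mathcal D}f|>\epsilon$ is at most $\delta$;
- has *power $k$* if, for every $\mathcal D$ and every fixed list of at most $k$ queries, it answers all of them with probability at least $4/5$;
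- has *distortion $\gamma$* if every answer satisfies $|a-\frac1m\sum_i f(x_i)|\le\gamma$.

As usual, the analyst may depend on $\mathcal D$ and on the procedure's algorithm. We allow non-integer $k$. Write $L=\ln k$, $\Lambda=\ln(1/\delta)$, $\lambda=\sqrt{L/(2m)}$, $\mu=\sqrt{\Lambda/(2m)}$, and

$$F(g)=g+\frac{\lambda^2}{g}+\mu\sqrt{1+\frac{\lambda^2}{g^2}},\qquad \epsilon^*=\min_{0<g\le\gamma}F(g),$$

with $\epsilon^*=\infty$ if $\gamma=0$. For $\bar\gamma=\min(\gamma,\lambda)$ and $0<a\le1$, the formula gives

$$\epsilon^*\ge2\lambda+\mu,\qquad \frac{\lambda(\lambda+\mu)}{\bar\gamma}\le\epsilon^*\le\frac{2\lambda(\lambda+\mu)}{\bar\gamma},\qquad F(ag)\le \frac{F(g)}a.\tag{2}$$

**Theorem 1.** *Let $m\to\infty$, and let $\epsilon,\delta,\gamma,k$ depend on $m$, with*
$$\ln k/\ln m\to\infty,\qquad \epsilon\ln m\to0,\qquad 0<\delta\le1/5.$$
*If for each $m$ there is an $(\epsilon,\delta)$-valid procedure with power $k$ and distortion $\gamma$, then $\epsilon\ge(1-o(1))\epsilon^*$.*

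The proof uses distributions on at most $m$ points and at most $k$ Boolean queries, of which only the last is adaptive.

**Attaining the bound:** The procedure $\mathrm{Split}(r,\tau)$ reserves $r$ sample points and computes the mean $a$ of the query on the other $m-r$. It returns $a$ if the mean on the reserve is within $\tau$ of $a$, and halts otherwise.

**Theorem 2.** *If $k\to\infty$ and $\epsilon^*\le1$, then for suitable $r$ and $\tau$, $\mathrm{Split}(r,\tau)$ is $((1+o(1))\epsilon^*,\delta)$-valid and has power $k$ and distortion $\gamma$.*

*Proof.* Let $g\le\gamma$ attain $\epsilon^*$, and set
$$\lambda_1=\sqrt{\frac{\ln(10k)}{2m}},\qquad r=\Big\lfloor\frac{mg^2}{g^2+\lambda_1^2}\Big\rfloor,\qquad \tau=\frac{\lambda_1m}{\sqrt{r(m-r)}}.$$
Since $\epsilon^*\le1$, we have $m\ge2L$ and $g\ge\lambda^2$, so $r\to\infty$. The distortion is at most $r\tau/m=\lambda_1\sqrt{r/(m-r)}\le g$. By Hoeffding's inequality, a fixed query fails the check with probability at most $2e^{-2\tau^2r(m-r)/m}=1/(5k)$. This gives power $k$.

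Put $\epsilon=\tau+\mu\sqrt{m/r}$, which is at most $(1+o(1))F(g)$. Run any analyst with the check removed, and consider the first query whose answer has error above $\epsilon$. This query and its answer are independent of the reserve. The real run errs only if this query passes the check. For that, the reserve mean must deviate by more than $\epsilon-\tau$ in a prescribed direction, which has probability at most $e^{-2r(\epsilon-\tau)^2}=\delta$. ∎

Inequality (1) follows from Theorem 1 and (2). If $\epsilon/(\lambda+\mu)\to\infty$, the distortion required by (1) is $o(\lambda)$. For such $\gamma$ we have $F(\gamma)\sim\lambda(\lambda+\mu)/\gamma$, so Theorem 2 shows that (1) is tight.

## III. Bounding What a Procedure Can Hide

Suppose that Theorem 1 fails. Then, along a subsequence, $\epsilon\le(1-20\theta)\epsilon^*$ for a constant $\theta\in(0,1/200]$. We pass to further subsequences freely and take $m$ large. Implicit constants may depend on $\theta$ and on the sequence. "W.h.p." means with probability $1-o(1)$, the symbols $o_P,O_P$ denote orders in probability, and $\|\cdot\|$ is the Euclidean norm.

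### A. Normalizing the parameters

**Lemma 1.** *We may assume that $\epsilon=(1-20\theta)\epsilon^*$, $0<\gamma\le2\epsilon$ and $\gamma=O(\lambda)$, provided that the probability in the definition of power is lowered to $3/5-o(1)$.*

*Proof.* Increasing $\epsilon,\delta,\gamma$ or decreasing $L$ weakens the requirements. Move these four parameters continuously to $\max(\epsilon,m^{-1/4})$, $1/5$, $\max(\gamma,1)$ and $\min(L,\ln^2m)$. The hypotheses of Theorem 1 persist along the way, and at the endpoint $\epsilon/\epsilon^*\to\infty$. Stop where $\epsilon=(1-20\theta)\epsilon^*$. There $\gamma>0$ and $\epsilon\ge1.8\lambda$.

Next, make the procedure halt whenever its answer would be more than $2\epsilon$ from the empirical mean. It remains valid. On a fixed list, the original procedure gives all answers within $\epsilon$ of the truth with probability at least $4/5-\delta\ge3/5$. All empirical means are within $\epsilon$ of the truth except with probability $2ke^{-2m\epsilon^2}=o(1)$. We may therefore replace $\gamma$ by $\min(\gamma,2\epsilon)$. This leaves $\epsilon^*$ unchanged, because the minimizer satisfies $g\le F(g)\le2\epsilon$.

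It remains to exclude $\gamma/\lambda\to\infty$. In that case (2) and $\gamma\le2\epsilon$ give $\mu/\lambda\to\infty$. Evaluating $F$ at $\min(\gamma,\sqrt{\lambda\mu})$ shows that $\epsilon^*\sim\mu$.

Ask for the mean of a fair bit. One of the events $\{a\ge1/2\}$ and $\{a\le1/2\}$ has probability at least $1/4$, say the first. For a bit with mean $1/2-(1+\theta)\epsilon$, this event is an error. Under the fair law, the log-likelihood ratio of the two sample laws has mean $(2+o(1))(1+\theta)^2\epsilon^2m\le(1-2\theta)\Lambda$ and variance $O(\Lambda)$. Since $\Lambda\to\infty$, it is w.h.p. at most $(1-\theta)\Lambda$. The error probability under the biased law is thus at least $e^{-(1-\theta)\Lambda}/8>\delta$, a contradiction. ∎

Define $\nu=\lambda^2/\gamma$ and $s=m\gamma^2/\lambda^2$. Then

$$\epsilon=\Theta\Big(\frac{\lambda(\lambda+\mu)}\gamma\Big),\quad \nu=O(\epsilon),\quad s=O(m),\quad \nu s=\gamma m,\quad \nu^2s=\frac L2.\tag{3}$$

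Also $s$, $\nu\sqrt m$ and $\epsilon\sqrt m$ tend to infinity.

### B. Random queries

Choose an integer $\omega\to\infty$ so slowly that $\omega^5\epsilon\ln m\to0$, and put
$$A=\omega^2,\qquad N=\lceil m/\omega^3\rceil,\qquad B=1/(\omega\epsilon).$$
Thus $NA=o(m)$, $\epsilon B\to0$, $B\le\sqrt m$ and $B/(\omega^4\ln m)\to\infty$.

Draw the true distribution $p$ on $\{1,\dots,N\}$ from the Dirichlet law $\mathrm{Dir}(A,\dots,A)$. Let $h$ be the vector of sample counts. We identify $u\in\{\pm1\}^N$ with the query $i\mapsto(1+u_i)/2$. Its true mean is $\frac12+\frac12\langle u,p\rangle$, and its empirical mean is $\frac12+\frac1{2m}\langle u,h\rangle$.

Submit independent uniform queries $u^{(1)},u^{(2)},\dots$. For a given step $j$, let $T$ be the transcript of the earlier steps. Let $\kappa_{h,u}$ be the law of the $j$-th response given $T$, $h$ and $u^{(j)}=u$. Let $\kappa_u$ be its average over $h$ given $T$.

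Call $u$ *routine for $h$* if both $v=u$ and $v=-u$ satisfy
$$\mathrm{TV}(\kappa_{h,v},\kappa_v)^2+\kappa_{h,v}(\bot)\le1/m.$$
Let $\pi(h)$ be the fraction of vectors that are not routine for $h$. Let $\mathrm{err}(p,h,u)$ be the $\kappa_{h,u}$-probability of a real answer more than $\epsilon$ from the true mean under $p$. All these objects also depend on $T$.

**Lemma 2.** *There is a step $j^*\le k$ at which $\mathrm E[\pi(h)\mid\text{no halt in }T]\le e^{-(1-o(1))L}$. If $h,h'$ are possible given $T$, and $u$ is routine for both, then:*

*(a) $|\langle u,h-h'\rangle|\le4\gamma m$;*

*(b) $\mathrm{err}(p,h,u)+\mathrm{err}(p',h',u)\ge1-4/\sqrt m$ whenever $|\langle u,p-p'\rangle|>4\epsilon$.*

*Proof.* The entropy of $h$ is at most $(m+N)\ln2\le2m$. By the chain rule for mutual information, the quantities $\mathrm E\,\mathrm{KL}(\kappa_{h,u}\|\kappa_u)$ sum over the steps to at most $2m$. The probabilities of first halting at each step sum to at most one. By Pinsker's inequality, some step satisfies
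$$\mathrm E\big[\mathrm{TV}(\kappa_{h,u},\kappa_u)^2+\kappa_{h,u}(\bot);\ \text{no halt in }T\big]\le(m+1)/\lfloor k\rfloor.$$
There is no halt in $T$ with probability at least $1/2$. Markov's inequality bounds the conditional mean of $\pi(h)$ by $4m(m+1)/\lfloor k\rfloor=e^{-(1-o(1))L}$.

If $u$ is routine for both, then $\kappa_{h,u}$ and $\kappa_{h',u}$ are within $2/\sqrt m$ in total variation, and each gives $\bot$ mass at most $1/m$. For disjoint intervals $I,I'$ it follows that $\kappa_{h,u}(I)+\kappa_{h',u}(I')\le1+2/\sqrt m$. Hence the intervals of radius $\gamma$ about the two empirical means must meet, which is (a). The intervals of radius $\epsilon$ about the two true means give (b). ∎

Fix this step. **From now on, probabilities are conditional on there being no halt in $T$.** This event has probability at least $3/5-o(1)$.

Let $y_1,y_2,\dots$ be fresh draws from $p$, made privately by the analyst. Let $z^n$ be the counts of the first $n$ of them, and put
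$$W_n=(T,y_1,\dots,y_n),\qquad \hat h^n=\mathrm E[h\mid W_n].$$
Given $h$, the ordered sample, the procedure's coins and $T$ are jointly independent of $p$. So, given $(W_n,h)$, the law of $p$ is $\mathrm{Dir}(A\mathbf 1+h+z^n)$.

**Lemma 3.** *(a) For each $n\le m$, with probability at least $1-m^{-3}$, all coordinates of $A\mathbf 1+h+z^n$ and of $A\mathbf 1+\hat h^n+z^n$ are at most $B$.*

*(b) $\mathrm E\|h-\hat h^0\|^2=O(s)$.*

*Proof.* (a) Before conditioning, $h_i+z_i^n$ is binomial with parameters $m+n$ and $p_i$, and $\mathrm Ep_i^j\le A(A+1)\cdots(A+j-1)/(NA)^j$. Therefore
$$\mathrm E\,e^{(h_i+z^n_i)/\omega^4}\le\mathrm E\,e^{4mp_i/\omega^4}\le\Big(1-\frac4{\omega A}\Big)^{-A}=O(1).$$
The bound remains $O(1)$ after adding $A$ to the count and conditioning on no halt. By Jensen's inequality it also holds with $\hat h^n_i$ in place of $h_i$. The failure probability is thus $O(me^{-B/\omega^4})$.

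(b) Let $h'$ be an independent copy of $h$ given $T$, and let $v=h-h'$. Put $K=\lfloor L/8\rfloor$ and $b=9\gamma m/K$, so that $b\ge36/\nu\ge B$.

Suppose that $\|v\|_\infty\le B$ and $\|v\|^2\ge2Kb^2$. Greedily form $K$ disjoint blocks of coordinates, each with squared norm in $[b^2,2b^2]$. For uniform $u$, the fourth moment of a block's contribution to $\langle u,v\rangle$ is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the contribution is at least $b/2$ with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. Hence
$$\Pr_u\big(\langle u,v\rangle>4\gamma m\big)\ge\tfrac12(3/32)^K\ge e^{-L/2}.$$
Lemma 2(a) now gives $\pi(h)+\pi(h')\ge e^{-L/2}$, an event of probability at most $e^{-L/3}\le m^{-3}$. Since $\|v\|^2\le2m^2$ always, part (a) yields $\mathrm E\|v\|^2\le2Kb^2+o(1)=O(s)$. Finally, $\mathrm E\|v\|^2=2\mathrm E\|h-\hat h^0\|^2$. ∎

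### C. Queries that separate two replicas

For an integer $0\le t<m/\omega$, to be chosen in Lemma 4, write $W=W_t$ and
$$c=A\mathbf 1+h+z^t,\qquad \hat c=\mathrm E[c\mid W],\qquad d=c-\hat c,\qquad V=\|d\|^2.$$
The vector $d$ is the hidden part of the sample. Both $c$ and $\hat c$ have coordinate sum $M=NA+m+t\sim m$.

Let $\Gamma$ be an independent $\mathrm{Gamma}(M,1)$ variable, and put $G=\Gamma p$. Given $(W,h)$, the coordinates $G_i$ are independent $\mathrm{Gamma}(c_i,1)$ variables.

A *replica* $(p',h',\Gamma')$ is an independent copy of $(p,h,\Gamma)$ given $W$. Primed symbols refer to it. We call the pair *tame* if all coordinates of $c,c',\hat c$ are at most $B$. This holds w.h.p. by Lemma 3(a).

Given tame $(W,h,h')$, we have $\mathrm Ee^{(G_i-4B)/2}\le2^Be^{-2B}\le e^{-B}$. Thus
$$\max_iG_i\le4B\ \text{ w.h.p.},\qquad \mathrm E(G_i-4B)_+^2\le8e^{-B}.\tag{4}$$
Under the same conditioning, $\|G-c\|^2$ has mean $M$ and variance $\sum_i(2c_i^2+6c_i)\le8BM$. The variable $\langle G-c,d\rangle$ has mean zero and variance at most $BV$. Lemma 3(b) gives $\mathrm EV=O(s)=O(m)$, so
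$$\|G-c\|^2=m+o_P(m),\qquad\langle G-c,d\rangle=o_P(m).\tag{5}$$
Moreover $Mp-G=(M-\Gamma)p$, and w.h.p. $\|p\|^2\le4B/\Gamma$. Hence
$$\|Mp-G\|_1=O_P(\sqrt m),\qquad\|Mp-G\|=o_P(\sqrt m).\tag{6}$$

**The plain probe:** For $\alpha>0$, draw $J\sim\mathrm{Poisson}(\alpha\Gamma)$ points from $p$, and let $S$ be the set of values seen. Obtain $S'$ from the replica in the same way. Set $u_i=1$ on $S\setminus S'$, set $u_i=-1$ on $S'\setminus S$, and use independent fair signs elsewhere.

Given $G,G'$, the $u_i$ are independent with means $e^{-\alpha G_i'}-e^{-\alpha G_i}$. Given only $(W,h,h')$, they are independent with means $\psi(c_i)-\psi(c_i')$, where
$$\psi(x)=1-(1+\alpha)^{-x}.$$
For $\alpha=O(\nu)$, the derivative of $\psi$ on $[0,B]$ lies between $(1-o(1))\alpha$ and $\alpha$.

Let $Q$ be the law of $u$ given $(W,h)$. Let $R$ be the product law on $\{\pm1\}^N$ with means $\xi_i=\psi(c_i)-\psi(\hat c_i)$. The purpose of the private draws is to make these two laws close.

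**Lemma 4.** *One can choose $t$ so that $\mathrm E\,\mathrm{KL}(Q\|R)=o(L)$ for every $\alpha=O(\nu)$.*

*Proof.* Put $\Phi(n)=\mathrm E\|\hat h^n-\hat h^0\|^2$. Since $\hat h^n$ is a martingale, $\mathrm E\|\hat h^n-\hat h^t\|^2=\Phi(n)-\Phi(t)$ for $n\ge t$. By Lemma 3(b), $\Phi=O(s)$.

Let $n_0=\lceil\sqrt\omega\,\nu m\rceil$. There are at least $m/(\omega n_0)$ multiples of $n_0$ in $[0,m/\omega)$. Choose one of them, $t$, with
$$\Phi(t+n_0)-\Phi(t)=O(s\omega n_0/m)=O(\omega^{3/2}\nu s).$$

If $p'$ were drawn from $\mathrm{Dir}(\hat c)$ instead of the posterior, the probe would have law $R$ given $(W,h)$. By data processing, it suffices to compare the $J'$ points drawn from $p'$ in these two experiments. In both, $J'$ is independent of $W$ and $p'$.

In the real experiment the points are distributed as $y_{t+1},y_{t+2},\dots$ given $W$. The predictive laws of $y_{n+1}$ in the two experiments are
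$$\frac{A\mathbf 1+\hat h^n+z^n}{NA+m+n}\qquad\text{and}\qquad\frac{A\mathbf 1+\hat h^t+z^n}{NA+m+n}.$$
Their KL divergence is at most their $\chi^2$ divergence, which is at most $\|\hat h^n-\hat h^t\|^2/(Am)$. The chain rule gives
$$\mathrm E\,\mathrm{KL}(Q\|R)\le\frac{\mathrm E\big[J'\,(\Phi(t+J')-\Phi(t))\big]}{Am}.$$
We have $\mathrm EJ'=\alpha M\le n_0/2$ and $\mathrm{Var}\,J'=\alpha M+\alpha^2M\le n_0$. Hence $\mathrm E[J';J'>n_0]\le4\,\mathrm{Var}J'/n_0\le4$. The right side is therefore at most
$$\frac{O(\nu m\cdot\omega^{3/2}\nu s)+O(s)}{\omega^2m}=o(L).\qquad∎$$

**The boosted probe:** Small values of $\delta$ call for a second query law. Let $0\le\beta=O(\epsilon)$. If the pair is tame, put
$$\chi_i=\min(G_i,4B)-\mathrm E[\min(G_i,4B)\mid c_i],$$
and define $\chi_i'$ likewise. Otherwise put $\chi=\chi'=0$. Draw independent signs $u_i$ with means
$$w_i^*=\psi(c_i)-\psi(c_i')+\beta(\chi_i-\chi_i').$$
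These lie in $[-1,1]$ because $\epsilon B\to0$.

Given $(W,h,h')$, the added terms are centered and independent across coordinates. So $(W,h,h',u)$ has the same law under both probes. Under either probe, exchanging the replicas and negating $u$ preserves the full joint law.

**Lemma 5.** *Let $\alpha=\Theta(\nu)$. Let $u$ be the boosted probe, or the plain probe with $\beta:=\alpha$. W.h.p. the following implication holds. If $\alpha^2\max(V,V')\le2(1-\theta)L$, then*

*(i) $u$ is routine for $h$ and for $h'$;*

*(ii) $\langle u,h-h'\rangle\ge\alpha(V+V')-\theta\gamma m$;*

*(iii) $\langle u,p-p'\rangle\ge2\beta+\alpha(V+V')/m-3\theta\epsilon$.*

*Proof.* W.h.p. the coordinates of $c,\hat c$ are at most $B$ and $\pi(h)\le e^{-(1-\theta/3)L}$. Fix such a $(W,h)$ with $\alpha^2V\le2(1-\theta)L$. Then $V=O(s)$ and $|\xi_i|\le\alpha|d_i|=o(1)$.

The log-density of $R$ with respect to the uniform law is $\sum_i\ln(1+\xi_iu_i)$. Under $R$ its mean is $(\frac12+o(1))\|\xi\|^2\le(1-\theta+o(1))L$, and its $i$-th term has range at most $3|\xi_i|$. By Hoeffding's inequality it exceeds $(1-2\theta/3)L$ with probability $e^{-\Omega(L)}$. Therefore
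$$R(u\text{ is not routine for }h)\le e^{-\Omega(L)}+\pi(h)e^{(1-2\theta/3)L}=e^{-\Omega(L)}.$$
Next, $\langle\xi,d\rangle\ge(1-o(1))\alpha V=\alpha V-o(\gamma m)$. Hoeffding's inequality gives
$$R\big(\langle u,d\rangle<\alpha V-\theta\gamma m/2\big)\le e^{-\Omega(\gamma^2m^2/s)}=e^{-\Omega(L)}.$$
Every event $E$ satisfies $Q(E)\le(\mathrm{KL}(Q\|R)+\ln2)/\ln(1/R(E))$. By Lemma 4, these two failures have overall probability $o(1)$. The same holds for the replica with $-u$. Since $h-h'=d-d'$, this proves (i) and (ii).

For (iii), condition on tame $(W,h,h')$. The terms $u_i(G_i-c_i)$ are independent, and their variances sum to at most $M$. For the plain probe their means are
$$\mathrm{Cov}(-e^{-\alpha G_i},G_i)=\alpha c_i(1+\alpha)^{-c_i-1}.$$
For the boosted probe their means are $\beta\,\mathrm{Cov}(\min(G_i,4B),G_i)$. By tameness and (4), both expressions equal $(1-o(1))\beta c_i$, uniformly in $i$.

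Since $\sqrt m=o(\epsilon m)$, Chebyshev's inequality and (6) give $\langle u,Mp-c\rangle=\beta M+o_P(\epsilon m)$. The same holds for $\langle-u,Mp'-c'\rangle$. Now write
$$M\langle u,p-p'\rangle=\langle u,Mp-c\rangle+\langle-u,Mp'-c'\rangle+\langle u,h-h'\rangle.$$
Part (iii) follows from (ii), because $M\sim m$, $\gamma\le2\epsilon$ and $\alpha(V+V')=O(\epsilon m)$. ∎

### D. Distortion limits the hidden part

Define the *hidden radius* $H=\lambda\sqrt{V/m}$. For $g>0$, put $\alpha(g)=2(1-\theta)\lambda^2/g$. Then
$$H\le g\ \Rightarrow\ \alpha(g)^2V\le2(1-\theta)L,\qquad H\ge(1-\theta)g\ \Rightarrow\ \frac{\alpha(g)V}m\ge2(1-\theta)^3g.\tag{7}$$
Let $g_j=\gamma(1-\theta)^{-j}$ for $j\in\mathbb Z$. By (2),
$$F(g)\ge(1-\theta)^3\epsilon^*\qquad\text{for }0<g\le g_3.\tag{8}$$

**Lemma 6.** *W.h.p. $H\le g_3$.*

*Proof.* Lemma 3(b) gives $\mathrm EH^2=O(\gamma^2)$. By Markov's inequality, it suffices to show that $\Pr(H\in(g_{j-1},g_j])=o(1)$ for each fixed $j\ge4$.

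Use the plain probe with $\alpha=\alpha(g_j)$, and suppose that both $H$ and $H'$ lie in this interval. Outside an event of probability $o(1)$, Lemma 5 and (7) show that $u$ is routine for both replicas and that
$$\langle u,h-h'\rangle\ge4(1-\theta)^3g_jm-\theta\gamma m>4\gamma m.$$
This contradicts Lemma 2(a). So both radii lie in the interval with probability $o(1)$. By conditional independence and Jensen's inequality, that probability is at least $\Pr(H\in(g_{j-1},g_j])^2$. ∎

## IV. The Replica Attack

The analyst knows $p$ but does not know $h$.

> **Algorithm 1.**
> 1. Submit $j^*-1$ uniform queries and record $T$.
> 2. Draw $y_1,\dots,y_t$ from $p$ and form $W$.
> 3. Draw a decoy $(p',h')$ and build $u$, as specified below.
> 4. Submit $\sigma u$, where $\sigma$ is an independent fair sign.

Given $(T,h)$, the procedure's state is independent of $p$ and of the analyst's private draws. Its last response therefore has law $\kappa_{h,\sigma u}$. Removing the conditioning on no halt, the attack produces an error with probability at least
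$$(3/5-o(1))\ \mathrm E\,\mathrm{err}(p,h,\sigma u).\tag{9}$$
We show that this exceeds $\delta$. The error probability then exceeds $\delta$ for some fixed $p$, contradicting validity. Passing to a subsequence leaves two cases.

**Moderate confidence, $\Lambda=o(L)$:** Here $\epsilon=\Theta(\nu)$, and $F(g)=(1+o(1))(g+\lambda^2/g)$ uniformly in $g$. The analyst can estimate the size of the hidden part, since (5) and (6) give
$$\Delta:=\|Mp-\hat c\|^2/m=1+V/m+o_P(1).$$
She lets $\hat\alpha=\hat\alpha(p,W)$ be the smallest number of the form $3\epsilon(1+\theta)^{-i}$, with $i\ge0$ an integer, for which $\hat\alpha\Delta\ge2(1+2\theta)\epsilon$. If there is none, she takes $3\epsilon$. W.h.p.,
$$2(1+\theta)\epsilon\le\hat\alpha(1+V/m)\le2(1+4\theta)\epsilon.\tag{10}$$
By Lemma 6 and $\gamma=O(\lambda)$, the index $i$ is w.h.p. below a fixed constant. Lemma 6 and (8) also show that w.h.p., if $H>0$,
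$$\alpha(H)(1+V/m)=2(1-\theta)(H+\lambda^2/H)\ge(2-o(1))(1-\theta)^4\epsilon^*>2(1+4\theta)\epsilon.$$
Thus $\hat\alpha\le\alpha(H)$, and (7) gives $\hat\alpha^2V\le2(1-\theta)L$. The last inequality is trivial if $H=0$.

The analyst draws $(p',h')$ from the conditional law of $(p,h)$ given $W$ *and* $\hat\alpha$. She then uses the plain probe with parameter $\hat\alpha$. The two pairs are exchangeable, so the bounds just proved hold w.h.p. for both.

We check that Lemma 5 survives the extra conditioning. For a grid value $\alpha$, let $q_\alpha(W)$ be the conditional probability that its implication fails with independent replicas. Let $n_\alpha(W)=\Pr(\hat\alpha=\alpha\mid W)$. In the attack, the conditional probability that $\hat\alpha=\alpha$ and the implication fails is at most
$$\min(n_\alpha,\ q_\alpha/n_\alpha)\le\sqrt{q_\alpha}.$$
This has expectation $o(1)$, and only a bounded number of grid values matter.

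Hence w.h.p. $u$ is routine for both replicas and, by (10),
$$\langle u,p-p'\rangle\ge4(1+\theta)\epsilon-3\theta\epsilon>4\epsilon.$$
The law of $((p,h),(p',h'),\sigma u)$ is unchanged when the two pairs are exchanged. Lemma 2(b) therefore gives $\mathrm E\,\mathrm{err}(p,h,\sigma u)\ge1/2-o(1)$. So (9) is at least $3/10-o(1)>\delta$.

**High confidence, $\Lambda=\Omega(L)$:** We first show that the boosted probe causes an error with constant probability. That probe depends on $h$, so the analyst cannot generate it. We then show that she can imitate it while losing a factor much smaller than $1/\delta$.

Choose a fixed integer $j_0<0$ with $g_{j_0}\le\bar\gamma/2$, which is possible because $\gamma=O(\lambda)$. By Lemma 6, one of the intervals
$$[0,g_{j_0}],\quad(g_{j_0},g_{j_0+1}],\quad\dots,\quad(g_2,g_3]$$
contains $H$ with probability $\Omega(1)$. Let $g=\Theta(\gamma)$ be its right endpoint. Take an independent replica as the decoy, and let $\mathcal E$ be the event that both $H$ and $H'$ lie in this interval. By Jensen's inequality, $\Pr(\mathcal E)=\Omega(1)$. Set
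$$\alpha=\alpha(g),\qquad\rho=\frac{g^2}{g^2+\lambda^2},\qquad\beta=\alpha+\frac{2(1-\theta)\mu}{\sqrt\rho}.$$
By (3), $\alpha=\Theta(\nu)$ and $\beta=O(\epsilon)$. On $\mathcal E$ the hypothesis of Lemma 5 holds by (7), and
$$2\beta+\alpha(V+V')/m\ge4(1-\theta)^6\epsilon^*>(4+3\theta)\epsilon.$$
Indeed, for the first interval, $2\beta\ge4(1-\theta)\lambda(\lambda+\mu)/g\ge4(1-\theta)\epsilon^*$ by (2). For the others, (7) bounds the left side below by $4(1-\theta)^3F(g)$, and (8) applies.

Write $\mathrm E^*$ for expectation under the boosted probe. Lemma 5, Lemma 2(b) and symmetry give
$$\mathrm E^*[\mathrm{err}(p,h,\sigma u);\mathcal E]\ge\Pr(\mathcal E)/2-o(1)=\Omega(1).\tag{11}$$

The analyst draws $\Gamma$ herself and estimates $c$ by $\tilde c=\hat c+\rho(G-\hat c)$. She draws independent signs $u_i$ whose means are the coordinates of
$$w=\alpha(\tilde c-c')+\beta(G-\tilde c)-\beta(G'-c'),$$
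clipped to $[-1/2,1/2]$. This uses only $p$, $W$ and her own draws. By tameness and (4), w.h.p. all coordinates of $w$ and $w^*$ are $O(\epsilon B)=o(1)$, and no clipping occurs.

On $\mathcal E$ we have $\alpha\|c-c'\|=O(\sqrt L)$. The derivative bound on $\psi$ and (4) therefore give, w.h.p. on $\mathcal E$,
$$\big\|w^*-w+(\beta-\alpha)(c-\tilde c)\big\|\le o(\alpha)\|c-c'\|+o(1)=o(\sqrt\Lambda).$$
Moreover $c-\tilde c=(1-\rho)d-\rho(G-c)$. By (5), on $\mathcal E$,
$$\|c-\tilde c\|^2\le(1-\rho)^2\frac{mg^2}{\lambda^2}+\rho^2m+o_P(\rho m)=(1+o_P(1))\rho m.$$
Since $(\beta-\alpha)^2\rho m=2(1-\theta)^2\Lambda$, it follows that on $\mathcal E$
$$\tfrac12\|w^*-w\|^2\le(1-\theta)^2\Lambda+o_P(\Lambda).$$

The boosted experiment and the attack differ only in the conditional law of $u$. Their log-likelihood ratio is
$$Z=\sum_i\ln\frac{1+w_i^*u_i}{1+w_iu_i}.$$
Suppose that all coordinates of $w,w^*$ are $o(1)$. Under the boosted probe, $Z$ then has conditional mean $(\frac12+o(1))\|w^*-w\|^2$ and conditional variance $O(\|w^*-w\|^2)$. As $\Lambda\to\infty$, Chebyshev's inequality shows that $\mathcal E\cap\{Z>(1-\theta)\Lambda\}$ has probability $o(1)$ under that probe. Changing measure and using (11),
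$$\mathrm E\,\mathrm{err}(p,h,\sigma u)\ge e^{-(1-\theta)\Lambda}\,\mathrm E^*\big[\mathrm{err}(p,h,\sigma u);\ \mathcal E,\ Z\le(1-\theta)\Lambda\big]=\Omega(\delta^{1-\theta}).$$
Since $\delta\to0$, (9) exceeds $\delta$. This completes the proof of Theorem 1. ∎

## V. Comparison with RadaBound

RadaBound computes an estimate $\tilde R$ of the Rademacher complexity from $\ell$ sign vectors. As $\epsilon,\delta\to0$, the rule based on [1, Theorem 4] keeps answering while
$$2\tilde R+(C_\ell+o(1))\mu\le\epsilon,\qquad C_\ell=\sqrt{(\ell+4\sqrt\ell+20)/\ell}.$$
For $k$ fixed queries, Massart's finite class lemma applied to the functions $f-\frac12$ bounds the mean of $\tilde R$ given the sample by $\lambda+O(m^{-1/2})$. Its conditional variance is $O(1/m)$. So, as $k\to\infty$, RadaBound has power $k$ and distortion zero at
$$\epsilon=(1+o(1))(2\lambda+C_\ell\mu).$$
In the range of Theorem 1 we can draw three conclusions.

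**No stopping rule certifies exact answers.** A procedure with distortion zero and power $k$ is not valid, whatever statistic it monitors. In particular, the guarantee in [1, Section IV] does not hold in the sense of Definition 1. Its derivation applies bounds for a fixed class of functions to a class that depends on the sample.

**Perturbing the answers cannot always preserve the parameters.** Take $\delta=1/k$, so that $\mu=\lambda$. Then $F(\lambda y)/\lambda=y+1/y+\sqrt{1+y^{-2}}$. This is minimized when $(y^2-1)\sqrt{1+y^2}=1$, that is, when $y^2$ is the golden ratio $\varphi$. With unrestricted distortion, the best valid accuracy is thus asymptotic to
$$\varphi^{5/2}\lambda\approx3.33\,\lambda.$$
As $\ell\to\infty$, RadaBound operates at $(3+o(1))\lambda$.

**With slack in the accuracy, a very small change suffices.** Take $\epsilon=m^{-1/4}$, $k=e^{\ln^2m}$ and $\delta=0.1$. The least possible distortion is
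$$(1+o(1))\,\frac{\ln^2m}{2m^{3/4}},$$
far below the sampling error $m^{-1/2}$ of a single empirical mean.

## VI. Conclusion

For superpolynomial power, accuracy $o(1/\ln m)$ and $\delta\le1/5$, a single unbalanced split gives the asymptotically best combination of accuracy, confidence level and closeness to the empirical means. Inspecting the queries more cleverly does not improve the leading constant.

The result is asymptotic and worst-case: our analyst knows the distribution and need not be efficient. The proof uses superpolynomial $k$ to make random queries routine, and uses $\epsilon\ln m\to0$ to bound all counts at once. We have not determined the trade-off for polynomial $k$ or for constant $\epsilon$.
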